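# Restricted isometry by preconditioning with an equivalent $\ell_1$ penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for which linear operators a change of variables can produce the restricted isometry property while keeping a weighted $\ell_1$ penalty equivalent to a diagonal one. We assume that the columns are linearly independent, that the finite sections converge algebraically, and that the weights are bounded below and grow at most polynomially. Then such a preconditioner exists, for every order and every isometry constant, provided that the singular values decay at most exponentially. For every faster rate of decay there is a counterexample. For injective matrices with $n$ columns and fixed order and constant, we show that the unavoidable distortion of the penalty is of exact order $\log\log n$ in the worst case. Moreover, for nondegenerate smooth kernels and weights that depend only on the wavelet level, no preconditioner that is block diagonal with respect to the levels has both properties. The positive results concern existence and do not provide a fast algorithm.

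**MSC 2020:** 65J22, 65F08, 65T60, 52A27, 46B06.

**Key Words:** Sparse minimization, restricted isometry property, multilevel preconditioning, severely ill-posed problems, local entropy, wavelets.

## 1 Introduction

The subject of this paper is the preconditioning of functionals

$$\Gamma_{\boldsymbol\alpha}(u)=\|Au+\mathcal N(u)-y\|^2+2\|u\|_{1,\boldsymbol\alpha},\qquad \|u\|_{1,\boldsymbol\alpha}:=\sum_i\alpha_i|u_i|. \tag{1}$$

Here $A:\ell_2\to Y$ is a compact linear operator into a real Hilbert space, $\mathcal N$ is a small nonlinear perturbation, and the weights $\alpha_i$ are positive.

Dahlke, Fornasier, Friedrich and Raasch [7] analyze a thresholding iteration for (1) under a restricted isometry property of the linear part. A compact operator cannot have this property, so they substitute $u=D^{-1}z$ and impose two conditions on $D$. The first is restricted isometry of order $k$ with constant $\delta<1$,

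$$\big\|\big(\mathrm{Id}-(AD^{-1})^*AD^{-1}\big)_{|\Lambda\times\Lambda}\big\|\le\delta\quad\text{whenever }\#\Lambda\le k. \tag{2}$$

The second allows them to replace the transformed penalty by one that can be thresholded entrywise,

$$\|D^{-1}z\|_{1,\boldsymbol\alpha}\sim\|\operatorname{diag}(D^{-1})z\|_{1,\boldsymbol\alpha}. \tag{3}$$

These are conditions (60) and (66) of [7]. We call $D$ *admissible* if it is a linear bijection of the space of finitely supported sequences and satisfies (3) on that space.

For linearly independent columns, each condition is easy to meet separately: (2) by orthogonalization and (3) by diagonal scaling. The preconditioner in [7, 8] is built from the level blocks of $A^*A$ in a wavelet basis. It yields (2) for a bounded range of $k$ under three entrywise assumptions on $A^*A$, see [8, Theorem 4.6]. For integral operators on disjoint domains, one of the three is verified in [7], and (3) is assumed. This raises a question that does not seem to have been considered: *for which operators can (2) and (3) hold together, and how far must the penalty be distorted otherwise?*

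Our first answer is that the threshold is exponential ill-posedness. Suppose that the columns of $A$ are linearly independent, that its finite sections converge algebraically, and that the weights are bounded below and polynomially bounded above. If the singular values satisfy $s_d(A)\ge e^{-Cd}$, then for all $k$ and $\delta$ an admissible preconditioner with (2) exists (Theorem 3.2). No information on the entries of $A^*A$ is needed. If $Cd$ is replaced by $d\,\omega(d)$ with any $\omega(d)\to\infty$, the conclusion can fail already for $k=2$ (Theorem 5.3).

Our second answer is quantitative. The *coherence* of a family of vectors, always understood to be nonzero, is the supremum of $|\langle v_i,v_j\rangle|/(\|v_i\|\|v_j\|)$ over $i\ne j$. We define

$$\kappa(A,\theta):=\inf\big\{\|M\|_1\|M^{-1}\|_1:\ \text{the columns of }AM\text{ have coherence at most }\theta\big\}, \tag{4}$$

where $M$ runs through the automorphisms of $\ell_1$ and $\|\cdot\|_1$ also denotes the operator norm. This measures the distortion in (3) when any positive diagonal matrix is allowed on the right-hand side. For an injective matrix with $n$ columns, the singular value decomposition gives $\kappa(A,\theta)\le n$, and we are not aware of a better general bound in the literature. We prove that for every fixed $\theta\in(0,1)$

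$$\sup_A\kappa(A,\theta)\sim\log\log n,$$

where the supremum is over all such matrices (Theorems 4.1 and 5.2). The upper bound is independent of the condition number of $A$ and polynomial in $1/\theta$. For large $n$ it only needs rank at least $C\theta^{-2}\log n$.

Other work on preconditioning for sparse recovery has different aims. Left preconditioners, as in [9], change the fidelity term. The absence of the restricted isometry property in multilevel problems is discussed in [5], and weighted substitutes are developed in [1]. Closest to our question are the right preconditioners of Kelner, Koehler, Meka and Rohatgi. They construct sparsity preserving preconditioners when $(A^*A)^{-1}$ has small treewidth, prove lower bounds for large treewidth [10], and enlarge the dictionary when there are few outlying eigenvalues [11]. Exact whitening is studied in [14]. We preserve the $\ell_1$ norm instead of sparsity, and this is what makes a result for all matrices possible.

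Section 2 contains three geometric lemmas. In Section 3 we construct the preconditioner in infinite dimensions and apply it to smooth kernels, where block diagonal preconditioners turn out to fail. Section 4 treats matrices, and Section 5 contains the lower bounds.

## 2 Local entropy estimates

In this section we collect the tools for both constructions. We write $B$ for the closed unit ball of $Y$ and $\operatorname{aco}X:=\operatorname{conv}(X\cup-X)$. The letter $K$ denotes a finite dimensional, compact, convex and symmetric subset of $Y$. A set is *$r$-separated* if its points have mutual distances at least $r$. Logarithms are natural unless a base is shown.

For $d\ge1$ we set

$$\rho_K(d):=\max\big\{\rho\ge0:\ K\cap\rho B\text{ contains }\lceil e^d\rceil\text{ points that are }\rho/2\text{-separated}\big\},$$

where $\rho=0$ is always admitted. This is an inverse of the local entropy used in statistics, see, e.g., [13]. It is nonincreasing in $d$ and nondecreasing in $K$. By comparing volumes,

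$$\rho_K(d)\ge r\quad\text{if }K\text{ contains a centered Euclidean ball of radius }r\text{ and dimension at least }2d. \tag{5}$$

The first lemma says that, up to errors of size $\rho_K(d)$, the set $K$ can be covered as if it had dimension $d$. The counting argument resembles Ruzsa's covering lemma.

**Lemma 2.1.** *Let $r>2\rho_K(d)$ and $u\in\mathbb N_0$. If $x_1,\dots,x_N\in K$ and $x_i-x_j\notin2^{-u}K+rB$ for $i\ne j$, then $N\le e^{(u+2)d}$. Consequently, $K$ can be partitioned into at most $e^{(u+3)d}$ sets $Z$ with $Z-Z\subset2^{-u}K+2rB$.*

*Proof.* Let $P(t)$ be the largest size of a $t$-separated subset of $K$, and let $t>\rho_K(d)$. The balls of radius $2t$ around a maximal $2t$-separated subset cover $K$. If $z$ is one of the centers, then $x\mapsto(x-z)/2$ maps a $t$-separated subset of $K\cap(z+2tB)$ to a $t/2$-separated subset of $K\cap tB$. Hence $P(t)\le e^dP(2t)$.

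Now let $\{y_l\}\subset K$ be $2^{u+1}r$-separated and of the largest possible size. The points $(x_i+2^{-u-1}y_l)/2$ lie in $K$ and are $r/2$-separated. Therefore

$$N\,P(2^{u+1}r)\le P(r/2)\le e^{(u+2)d}P(2^{u+1}r).$$

For the partition, take a maximal family of points $x_i$ for the parameter $u+1$. The sets $x_i+2^{-u-1}K+rB$ cover $K$. □

Next we select few vertices that approximately generate a polytope. Without the Euclidean error term, a sharper statement is due to Barvinok [4]. The successive choice of vertices and separating functionals appears in Milo's proof of that result [12].

**Lemma 2.2.** *Let $X\subset Y$ be finite, $d\ge1$, and let $m\ge2$ be an integer. There is $T\subset X$ with $\#T\le2m^{1+8d/m}$ such that $L:=\operatorname{aco}T$ satisfies*

$$X\subset4m\big(L+\rho_L(d)B\big). \tag{6}$$

*If $\dim\operatorname{span}X\ge2d$, then $\rho_L(d)>0$.*

*Proof.* Put $N:=\lfloor m^{1+8d/m}\rfloor+1$ and $L_0:=\{0\}$. For $i=1,\dots,N$ choose $x_i\in X$ at maximal distance $\varepsilon_i$ from $4mL_{i-1}$, and set $L_i:=\operatorname{aco}\{x_1,\dots,x_i\}$. Let $T:=\{x_1,\dots,x_N\}$. The $\varepsilon_i$ are nonincreasing, so it suffices to show $\varepsilon_N\le4m\rho_L(d)$.

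Suppose not, and choose $r$ with $2\rho_L(d)<r<\varepsilon_N/(2m)$. Projection onto $4mL_{i-1}$ gives a unit vector $\varphi_i$ with

$$\langle\varphi_i,x_i\rangle=\varepsilon_i+4mh_i,\qquad h_i:=\max_{x\in L_{i-1}}\langle\varphi_i,x\rangle.$$

By the choice of $x_i$, we have $|\langle\varphi_i,x\rangle|\le\varepsilon_i+4mh_i$ on all of $X$.

Take two different $m$-element subsets of $\{1,\dots,N\}$, and let $i$ be the largest index in their symmetric difference. The difference $w$ of the corresponding sums of vectors satisfies $|\langle\varphi_i,w\rangle|\ge\varepsilon_i+2mh_i$. On $\frac12L+mrB$, however, $|\langle\varphi_i,\cdot\rangle|$ is at most $\varepsilon_i/2+2mh_i+mr<\varepsilon_i+2mh_i$. Thus the $\binom Nm$ averages lie in $L$, and their differences lie outside $\frac1{2m}L+rB$. Lemma 2.1 with $u=\lceil\log_2(2m)\rceil$ gives $\binom Nm\le m^{8d}$. This contradicts $\binom Nm\ge(N/m)^m>m^{8d}$.

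Finally, if $\rho_L(d)=0$, then (6) shows that $L$ spans the same space as $X$. By (5), this space has dimension less than $2d$. □

The third lemma provides new directions. Its proof is an exponential tilting argument.

**Lemma 2.3.** *Let $0<\theta<1$, $N\in\mathbb N$, $d\ge32\theta^{-2}\log(2N)$, and $\rho_K(d)>0$. Given at most $N-1$ unit vectors $w_l\in Y$, there is $g\in K$ with $\|g\|=\rho_K(d)/8$ and $|\langle g,w_l\rangle|\le\theta\|g\|$ for all $l$.*

*Proof.* By scaling we may assume $\rho_K(d)=1$. Let $X\subset K\cap B$ be $1/2$-separated with $\#X\ge e^d$, and set

$$Z(z):=\sum_{x\in X}e^{-d\|x-z\|^2/2}.$$

Projection onto $\operatorname{conv}X$ does not decrease $Z$, so $Z$ attains its global maximum at some $z\in K$. Choose $x\in X$ at random with probability $e^{-d\|x-z\|^2/2}/Z(z)$. For every $v\in Y$,

$$\mathbb E\,e^{d\langle x-z,v\rangle}=e^{d\|v\|^2/2}\,\frac{Z(z+v)}{Z(z)}\le e^{d\|v\|^2/2}.$$

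Taking $v=\pm\theta w_l/4$, we see that $|\langle x-z,w_l\rangle|\ge\theta/4$ has probability at most $2e^{-\theta^2d/32}\le1/N$.

At most one point of $X$ satisfies $\|x-z\|<1/4$. Since $Z(z)\ge Z(0)\ge e^{d/2}$, this point has probability at most $1/(2N)$. Hence some $x$ avoids all these events. As $x-z\in2K$, the vector $g:=(x-z)/(8\|x-z\|)$ has the required properties. □

We shall also use an elementary perturbation estimate. If $(g_i)$ has coherence at most $\theta$ and $\|\tilde g_i-g_i\|\le\eta\|g_i\|$ with $\eta<1$, then normalized vectors change by at most $2\eta$. Therefore

$$(\tilde g_i)\text{ has coherence at most }\theta+4\eta. \tag{7}$$

## 3 Preconditioning

In this section we construct admissible preconditioners for operators that are at most exponentially ill-posed. Section 3.1 reduces the problem to one about coherence, Section 3.2 contains the construction, and Section 3.3 discusses integral operators.

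### 3.1 General setting

We absorb the weights by setting $W:=\operatorname{diag}(\boldsymbol\alpha)$ and $\tilde A:=AW^{-1}$.

**Lemma 3.1.** *(i) Let $M$ be an automorphism of $\ell_1$ with unit diagonal, such that $M$ and $M^{-1}$ preserve finite supports. If the columns of $\tilde AM$ have coherence at most $\theta$, then there is an admissible $D$ that satisfies (2) for every $k$, with $\delta=(k-1)\theta$.*

*(ii) Let $D$ be admissible and satisfy (2) with $k=2$ and $\delta<1$. Then $M:=WD^{-1}\big(W\operatorname{diag}(D^{-1})\big)^{-1}$ extends to an automorphism of $\ell_1$, and the columns of $\tilde AM$ have coherence at most $\delta$.*

*Proof.* (i) Let $\Delta$ be the positive diagonal matrix that normalizes the columns of $\tilde AM$, and set $D^{-1}:=W^{-1}M\Delta$. Gershgorin's theorem gives (2). Since $\operatorname{diag}(D^{-1})=W^{-1}\Delta$, condition (3) reads $\|M\Delta z\|_1\sim\|\Delta z\|_1$, which holds.

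(ii) By (3), $M$ is bounded above and below on the finitely supported sequences, which it maps onto themselves. Hence it extends to an automorphism. Let $v,w$ be two normalized columns of $AD^{-1}$. The coefficient vectors of $v+w$ and $v-w$ have the same Euclidean norm. So (2) gives $\|v\pm w\|^2/\|v\mp w\|^2\ge(1-\delta)/(1+\delta)$, that is, $|\langle v,w\rangle|\le\delta$. The columns of $\tilde AM$ are nonzero multiples of those of $AD^{-1}$. □

### 3.2 A multilevel preconditioner

Let $P_n$ be the projection onto the first $n$ coordinates. We assume the following, with some constants $\gamma,C_0>0$.

- $(A_1)$ Every finite set of columns of $A$ is linearly independent.
- $(A_2)$ $\|A-AP_n\|_{\mathcal L(\ell_2,Y)}\le C_0n^{-\gamma}$ and $C_0^{-1}\le\alpha_n\le C_0n^{C_0}$ for all $n$.
- $(A_3)$ $s_d(A)\ge e^{-C_0d}$ for all $d$.

Condition $(A_1)$ is the finite basis injectivity of [6].

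**Theorem 3.2.** *Suppose that $(A_1)$–$(A_3)$ hold. Then, for every $k\in\mathbb N$ and $\delta\in(0,1)$, there is an admissible preconditioner $D$ that satisfies (2). The constants in (3) depend on $A$, $\boldsymbol\alpha$, $k$ and $\delta$.*

The idea is that a short column becomes incoherent with the others when a longer vector in a new direction is added to it. Most columns of a level are first shortened with the help of a few columns of the same level. These few columns then receive their new directions from coarser levels.

*Proof.* Fix $\theta\in(0,1)$. By Lemma 3.1(i), it suffices to construct $M$ with coherence at most $5\theta$. Write $a_i:=\tilde Ae_i$ and $K_n:=\operatorname{aco}\{a_1,\dots,a_n\}$. By $(A_2)$ we have $\|a_i\|\lesssim i^{-\gamma}$. We claim that for some $\beta>0$

$$\rho_{K_n}(d)\ge e^{-\beta d}\quad\text{whenever }d\ge1,\ n\ge e^{\beta d}. \tag{8}$$

Indeed, let $q:=\lceil2d\rceil$. By $(A_2)$ and $(A_3)$ there is $n'$ with $\log n'\lesssim d$ and $\|A-AP_{n'}\|\le s_q(A)/2$. The image under $A$ of the Euclidean unit ball of $\mathbb R^{n'}$ then contains a $q$-dimensional ball of radius $s_q(A)/2$. This image is contained in $C_0(n')^{C_0+1/2}K_{n'}$. Now (8) follows from (5).

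*Choice of the levels.* Put $\tau:=32\theta^{-2}$ and

$$n_j:=2^{2^j},\qquad I_j:=\{n_j+1,\dots,n_{j+1}\},\qquad d_j:=\tau\log n_{j+2}=4\tau\log n_j.$$

Choose $p\in\mathbb N$ with $2^p\min\{\gamma,1\}>4\beta\tau$. Then choose $m\ge2$ with $32\tau m^{-1}\log m\le2^{-p-1}$, and set $\eta:=\frac12(1+36m/\theta)^{-1}$.

Apply Lemma 2.2 to $\{a_i:i\in I_j\}$ with the parameters $d_j$ and $m$. For large $j$ we obtain an index set $T_j\subset I_j$ with

$$\#T_j\le2m\,n_{j-p}^{1/2}\le n_{j-p}.$$

Let $L_j:=\operatorname{aco}\{a_i:i\in T_j\}$ and $\rho_j:=\rho_{L_j}(d_j)$. By $(A_1)$, $\rho_j>0$ for large $j$. For each $i\in I_j\setminus T_j$ there is $v_i$ supported in $T_j$ with

$$\|v_i\|_1\le4m,\qquad\|\tilde A(e_i-v_i)\|\le4m\rho_j. \tag{9}$$

By (8), $\rho_j':=\rho_{K_{n_{j+p}}}(d_j)$ is at least $n_j^{-4\beta\tau}$. On the other hand, $\|a_i\|\lesssim n_j^{-\gamma2^p}$ for $i\in I_{j+p}$. Hence, for large $j$,

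$$\|a_i\|\le\theta\eta\rho_j'/8,\qquad i\in T_{j+p}. \tag{10}$$

Fix $j_0$ such that all these statements, as well as $n_{j+1}+pn_j\le n_{j+2}/2$, hold for $j\ge j_0$.

*Choice of the directions.* Let

$$H:=\{1,\dots,n_{j_0}\}\cup T_{j_0}\cup\dots\cup T_{j_0+p-1}.$$

Gram–Schmidt orthogonalization gives a unit triangular matrix $G$, acting only on the coordinates in $H$, such that the vectors $g_i:=\tilde AGe_i$, $i\in H$, are nonzero and orthogonal.

We treat the remaining indices in stages $j=j_0,j_0+1,\dots$, where stage $j$ consists of $(I_j\setminus T_j)\cup T_{j+p}$. By the end of stage $j$, at most $n_{j+1}+pn_j\le n_{j+2}/2$ indices have been treated, including those in $H$. So Lemma 2.3 applies with $d=d_j$. It allows us to choose, one after another, vectors $g_i=\tilde Ah_i$ with $\|h_i\|_1\le1$ such that the whole family $(g_i)$ has coherence at most $\theta$, and

- for $i\in I_j\setminus T_j$, the vector $h_i$ is supported in $T_j$ and $\|g_i\|=\rho_j/8$;
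- for $i\in T_{j+p}$, the vector $h_i$ is supported in $\{1,\dots,n_{j+p}\}$ and $\|g_i\|=\rho_j'/8$.

*The preconditioner.* Define $M_1e_i:=-v_i+(32m/\theta)h_i$ for indices of the first kind, and $M_2e_i:=\eta h_i$ for indices of the second kind. All other columns of $M_1$ and $M_2$ are zero. Set

$$M:=(\mathrm{Id}+M_1+M_2)\,G.$$

We have $M_1^2=0$, so $\|(\mathrm{Id}+M_1)^{-1}\|_1\le1+36m/\theta$. Since $\|M_2\|_1\le\eta$, the matrix $M$ is an automorphism of $\ell_1$. Its diagonal entries are $1$. For all large $j$ it leaves the span of $e_1,\dots,e_{n_j}$ invariant, and hence so does $M^{-1}$.

For $i\in H$ we have $\tilde AMe_i=g_i$. For every other $i$, estimates (9) and (10) show that $\tilde AMe_i$ differs from a multiple of $g_i$ by a relative error of at most $\theta$. By (7), the coherence is at most $5\theta$. □

**Remark 3.3.** The theorem concerns conditions (2) and (3) only. It does not control the Lipschitz constants of $\mathcal N\circ D^{-1}$, which also enter the convergence theory of [7]. As in [7], passing to an equivalent penalty may change the minimizer.

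### 3.3 Integral operators with smooth kernels

Let $\Omega=(0,1)^\nu$, let $\hat\Omega$ be a bounded Lipschitz domain, and let $Y=H^t(\hat\Omega)$ with $t\ge0$. We consider

$$\mathcal Av=\int_\Omega\Phi(\cdot,\xi)v(\xi)\,d\xi,$$

where all derivatives of $\Phi$ are bounded. This includes the Schwartz kernels on separated domains in [7, Section 3.3].

Let $(\psi_\mu)$ be an orthonormal wavelet basis, ordered by level, with $\sim2^{\nu j}$ functions on level $j$ and supports of diameter $\lesssim2^{-j}$. We assume $p\ge1$ vanishing moments above the coarsest level, and set $Ae_\mu:=\mathcal A\psi_\mu$. Taylor expansion in $\xi$ gives

$$\|\mathcal A\psi_\mu\|_{H^{t+1}(\hat\Omega)}\lesssim2^{-|\mu|(p+\nu/2)}. \tag{11}$$

Summing squares, we obtain the first part of $(A_2)$ with $\gamma=p/\nu$. So Theorem 3.2 applies, for weights as in $(A_2)$, whenever $\mathcal A$ is injective and at most exponentially ill-posed.

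We call the problem *nondegenerate* if the rate in (11) is attained in $Y$, that is,

$$\limsup_{|\mu|\to\infty}2^{|\mu|(p+\nu/2)}\|\mathcal A\psi_\mu\|_Y>0. \tag{12}$$

This holds if $\mathcal A$ is injective and the basis contains the interior dyadic dilates and translates of a function with a nonzero moment of order $p$. Indeed, as their supports shrink to $\xi\in\Omega$, the rescaled images converge to $q(\partial_\xi)\Phi(\cdot,\xi)$, with a nonzero homogeneous polynomial $q$. If this vanished for all $\xi$, then $\mathcal A$ would annihilate $q(\partial)\varphi$ for every test function $\varphi$.

**Proposition 3.4.** *Assume (12), and let the weights depend only on the level. Then no admissible $D$ that is block diagonal with respect to the levels satisfies (2) with $k=2$ and $\delta<1$.*

*Proof.* Otherwise Lemma 3.1(ii) gives a block diagonal automorphism $M$ of $\ell_1$. Each $e_\mu$ is a combination of columns of $M$ from its own level, with coefficients of $\ell_1$ norm at most $\|M^{-1}\|_1$. By (12), infinitely many levels $j$ therefore contain a column $w_j$ of $M$ with $\|Aw_j\|_Y\gtrsim2^{-j(p+\nu/2)}$.

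By (11), the vectors $Aw_j/\|Aw_j\|_Y$ are bounded in $H^{t+1}(\hat\Omega)$, so a subsequence converges in $Y$. Since $\tilde Aw_j$ is a multiple of $Aw_j$, this contradicts the coherence bound $\delta<1$. □

The preconditioners of [7, 8] are block diagonal in this sense. Under the assumptions of the proposition, they cannot satisfy (2) and (3) uniformly in the finest level. The coupling of levels in Theorem 3.2 is thus necessary.

**Example 3.5.** Let $\Omega=(0,1)$, $Y=L_2(2,3)$ and $\Phi(x,\xi)=(x-\xi)^{-1}$. The operator is injective by analytic continuation and the jump relation for the Cauchy transform. Moreover $s_1(A)\le1$.

In each domain take $2d$ intervals of length $1/(4d)$, separated by gaps of the same length. If $x_i$ and $\xi_i$ lie in the respective $i$-th intervals, Cauchy's formula shows that $\det(\Phi(x_i,\xi_j))$ has constant sign and modulus at least

$$3^{-4d^2}\prod_{i<j\le2d}\Big(\frac{j-i}{4d}\Big)^2\ge e^{-Cd^2}.$$

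By integration, the Galerkin matrix of the normalized indicator functions has a determinant of modulus at least $e^{-C'd^2}$. Hence $s_d^{\,d}\ge s_1\cdots s_{2d}\ge e^{-C'd^2}$, which is $(A_3)$. For this severely ill-posed operator and $\alpha_i\equiv1$, conditions (2) and (3) can therefore be met for all $k$ and $\delta$, but for standard wavelets never level by level.

## 4 The finite dimensional problem

In this section we drop all assumptions on decay. The letter $C$ denotes absolute constants.

**Theorem 4.1.** *Let $0<\theta<1$, $n\ge16$, and let $A:\mathbb R^n\to Y$ be linear. Suppose that $A$ is injective, or that $n\ge(2/\theta)^C$ and $\operatorname{rank}A\ge C\theta^{-2}\log n$. Then*

$$\kappa(A,\theta)\le(2/\theta)^C\log\log n.$$

**Remark 4.2.** Apply the theorem to $\tilde A$ with $\theta=\delta/k$, and put $D^{-1}=W^{-1}M\Delta$ as in Lemma 3.1. Then (2) holds, and $\|D^{-1}z\|_{1,\boldsymbol\alpha}$ is equivalent to the weighted norm $\|\Delta z\|_1$ with distortion at most $(2k/\delta)^C\log\log n$. Here $\Delta$ need not equal $W\operatorname{diag}(D^{-1})$. This is a relaxation of (3), but it is all that entrywise thresholding requires.

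The proof has three parts. We first generate the convex hull of the columns by one set of vectors for each dyadic value of $d$. We then thin out these sets, and finally turn them into an incoherent basis.

### 4.1 A chaining argument

We use the doubly exponential cardinalities familiar from generic chaining [16]. Approximating at each scale separately would lose a constant *factor* per scale. The next lemma makes the losses add up instead.

**Lemma 4.3.** *Let $K=\operatorname{aco}X$ with $\#X\le e^{2^J}$ and $J\ge1$. Let $\rho_0\ge\dots\ge\rho_{J-1}$ satisfy $\rho_j\ge\rho_K(2^j)$ and $K\subset\rho_0B$. Then there are sets $T_j\subset K\cap\rho_jB$ with $\#T_j\le e^{30\cdot2^j}$ and*

$$K\subset360(J+1)\operatorname{aco}(T_0\cup\dots\cup T_{J-1}).$$

*Proof.* We may assume that all $\rho_j$ are positive. Otherwise add $\varepsilon>0$ to them and let $\varepsilon\to0$, using compactness.

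Set $j(0):=0$, and let $j(l+1)$ be the least $j>j(l)$ with $\rho_j\le\rho_{j(l)}/2$. When no such $j<J$ exists, put $j(l+1):=J$ and $l_*:=l+1$, and stop. For $l<l_*$ define

$$r_l:=30\rho_{j(l)},\qquad U_l:=\bigcap_{i=0}^l\big(2^{i-l}K+r_iB\big),\qquad K_l:=K+U_l+\dots+U_{l_*-1},$$

and let $K_{l_*}:=K$. Taking $i=l+\lceil u/2\rceil$ in the definition of $U_{l+u}$ gives $U_{l+u}\subset2^{-\lfloor u/2\rfloor}K+2^{-\lceil u/2\rceil}r_lB$. Summation over $u\ge0$ yields

$$K_l\subset5K+3r_lB. \tag{13}$$

For $i\le l$, apply Lemma 2.1 with $d=2^{j(i)}$, $r=3\rho_{j(i)}$ and $u=l-i+3$. After scaling, this partitions $5K$ into at most $\exp((l-i+6)2^{j(i)})$ sets whose differences lie in $2^{i-l}K+r_iB$. The common refinement of these partitions has differences in $U_l$. Since $2^{j(i)}\le2^{i-l}2^{j(l)}$, it has at most $\exp(14\cdot2^{j(l)})$ cells.

Choose a point of $5K\cap(K_l+3r_lB)$ from each cell that meets this set, and call the resulting set $S_l$. By (13),

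$$K_{l+1}+U_l=K_l\subset S_l+3r_lB+U_l.$$

Comparing support functions, we may cancel the bounded set $U_l$ (Rådström's cancellation law [15]). We obtain $K_{l+1}\subset\operatorname{conv}S_l+3r_lB$. With $S_{l_*}:=X$, it follows that

$$S_{l+1}\subset\operatorname{conv}S_l+6r_lB,\qquad 0\le l<l_*.$$

Thus every point of $S_{l+1}$ is a point of $\operatorname{conv}S_l$ plus an increment in $10K\cap6r_lB$. For $j:=j(l+1)-1$ we have $\rho_{j(l)}\le2\rho_j$. So these increments lie in $360(K\cap\rho_jB)$, and there are at most $e^{28\cdot2^j}$ of them. Divide them by $360$ and put them into $T_j$. Add $S_0/360$ to $T_0$. The set $K=\operatorname{aco}S_{l_*}$ lies in the sum of the hulls of $S_0$ and of the $l_*\le J$ sets of increments. This proves the claim. □

### 4.2 Short generating systems

We now arrange that the $i$-th generator is no longer than the directions that Lemma 2.3 supplies at step $i$. A few long generators remain, and these are made exactly orthogonal.

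**Proposition 4.4.** *There is an absolute constant $\tau_0$ with the following property. Let $\tau\ge\tau_0$ be an integer, and let $K=\operatorname{aco}X$ with $\#X\le s$ and $s\ge16$. Then there are $t_1,\dots,t_N\in K$ with $N\le s^{32}$, and $q\le N$, such that $t_1,\dots,t_q$ are orthogonal,*

$$\|t_i\|\le\rho_K\big(\tau\log(\tau i)\big)\quad\text{for }i>q, \tag{14}$$

*and $K\subset\lambda\operatorname{aco}\{t_1,\dots,t_N\}$ with $\lambda=\tau^C\log\log s$.*

*Proof.* Apply Lemma 2.2 to $X$ with $d=m=\tau^2$. Let $F$ be the span of the selected points, so that $q:=\dim F\le2\tau^{18}$. The Euclidean errors in (6) lie in $5mK$. Dividing them by $16m$, we obtain a set $X'$ of at most $s$ points such that $K':=\operatorname{aco}X'$ satisfies

$$K'\subset K\cap\tfrac14\rho_K(\tau^2)B,\qquad K\subset16\tau^2\big((K\cap F)+K'\big).$$

By John's theorem [3], there is a centered ellipsoid $\mathcal E$ with $\mathcal E\subset K\cap F\subset\sqrt q\,\mathcal E$. Its principal semiaxes $t_1,\dots,t_q$ are orthogonal, and $K\cap F\subset q\operatorname{aco}\{t_1,\dots,t_q\}$.

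The bound on the radius of $K'$ implies $\rho_{K'}(d)\le\rho_K(\tau^2)$ for all $d\ge1$. Hence Lemma 4.3 applies to $K'$ with

$$J:=\lceil\log_2\log s\rceil,\qquad d_j:=\max\{2^j,\tau^2\},\qquad\rho_j:=\rho_K(d_j).$$

To each resulting set $T_j$ apply Lemma 2.2 with $d=\tau^2d_j$ and $m=\tau^5$, and divide the Euclidean errors by $5m$. For large $\tau_0$ this gives $T_j\subset9\tau^5\operatorname{aco}(T_j'\cup T_j'')$, where

$$\begin{aligned}
T_j'&\subset T_j\subset K\cap\rho_K(d_j)B, & \#T_j'&\le2\tau^5e^{d_j/\tau^2},\\
T_j''&\subset K\cap\rho_K(\tau^2d_j)B, & \#T_j''&\le e^{30\cdot2^j}.
\end{aligned}$$

List the elements of all $T_j'$ and $T_j''$ by decreasing norm as $t_{q+1},\dots,t_N$. The asserted inclusion follows from the ones above, and $N\le s+2Js^{30}\le s^{32}$.

It remains to prove (14). Let $i>q$ and $d:=\tau\log(\tau i)$. All listed vectors have norm at most $\rho_K(\tau^2)$, so we may assume that $d=x\tau^2$ with $x\ge1$. A vector longer than $\rho_K(d)$ must belong to some $T_j'$ with $d_j<d$, or to some $T_j''$ with $\tau^2d_j<d$. At most $d$ values of $j$ occur. So $q$ plus the number of such vectors is at most

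$$2\tau^{18}+x\tau^2\big(2\tau^5e^x+e^{30x}\big)<\tau^{-1}e^{\tau x}=i,$$

provided that $\tau_0$ is large enough. Hence $t_i$ is not among them. □

### 4.3 Construction of the basis

The generators $t_i$ are redundant and still coherent. We write each of them as an average of incoherent vectors. The redundancy is then absorbed by the many coordinates whose columns can be made short.

*Proof of Theorem 4.1.* If $A$ is injective and $n<(2/\theta)^C$, the orthogonal matrix of right singular vectors gives $\kappa(A,\theta)\le n$. For larger $n$, injectivity implies the rank condition. So we may assume the second alternative. After adjusting constants, it suffices to reach coherence $13\theta$ for $\theta<1/13$.

Put $\ell:=\lceil\theta^{-2}\rceil$, $\tau:=\max\{\lceil\tau_0\rceil,32\ell\}$, $m:=\tau^2$ and $d_*:=\tau\log(2n)$. We may assume that $\tau_0$ is large, that $\operatorname{rank}A\ge2d_*$, and that $n$ exceeds any fixed power of $\tau$.

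*Step 1: shortening most columns.* Apply Lemma 2.2 to the columns $a_i$ of $A$ with the parameters $d_*$ and $m$. We obtain an index set $S$ with

$$\#S\le2\tau^2(2n)^{1/200}\le n^{1/100}.$$

Let $K:=\operatorname{aco}\{a_\sigma:\sigma\in S\}$. Then $\rho_*:=\rho_K(d_*)>0$. For every $i\notin S$ there is $v_i\in\mathbb R^S$ with

$$\|v_i\|_1\le4m,\qquad\|A(e_i-v_i)\|\le4m\rho_*. \tag{15}$$

Take $t_1,\dots,t_N$, $q$ and $\lambda$ from Proposition 4.4 with $s=n^{1/100}$. Then $N':=N+\#S$ satisfies $\tau N'\le n$. Order $t_1,\dots,t_q$ by decreasing norm, and decrease $q$ until $\|t_i\|\ge\rho_*$ for all $i\le q$. This preserves (14), because $\rho_*\le\rho_K(\tau\log(\tau i))$ for $i\le N'$.

*Step 2: directions.* Put $g_i:=t_i$ for $i\le q$. By Lemma 2.3, choose successively $g_{q+1},\dots,g_n\in K$ such that the whole family has coherence at most $\theta$ and

$$\|g_i\|=\rho_K(\tau\log(2i))/8\ge\rho_*/8,\qquad i>q.$$

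Set $p:=q+\ell(N'-q)$, so that $p+\#S\le n$. Append further generators $t_{N+1},\dots,t_{N'}$, namely the multiples of $g_{p+1},\dots,g_{p+\#S}$ of norm $\rho_*/8$. They lie in $K$ and satisfy (14).

*Step 3: averaging.* Divide $g_{q+1},\dots,g_p$ into consecutive groups of $\ell$ vectors, one group for each $j\in\{q+1,\dots,N'\}$. The indices $i$ in group $j$ satisfy $2i\le\tau j$. Hence we can shrink the vectors of this group to the common norm

$$r_j:=\rho_K(\tau\log(\tau j))/8\ge\max\{\|t_j\|,\rho_*\}/8.$$

Change their signs so that each has a nonpositive inner product with the sum of its predecessors in the group. Their mean $\bar g_j$ then has norm at most $r_j/\sqrt\ell\le\theta r_j$. For $i$ in group $j$ define

$$b_i:=\tfrac13\big(g_i-\bar g_j+\theta t_j/8\big)\in K,$$

and put $b_i:=t_i$ for $i\le q$. Each $b_i$ differs from a multiple of $g_i$ by a relative error of at most $2\theta$. The mean of the $b_i$ over group $j$ is $\theta t_j/24$.

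Consequently, $P:=\operatorname{aco}\{b_1,\dots,b_p\}$ contains $K/\lambda'$, where $\lambda':=24\lambda/\theta$. It also contains the vectors $\theta t_j/24$ with $N<j\le N'$. We relabel these as $c_\sigma$, $\sigma\in S$. They are multiples of $g_{p+1},\dots,g_{p+\#S}$ and have norm $\theta\rho_*/192$.

*Step 4: the matrix.* Let $n':=n-p-\#S$. Since $b_i,g_i\in K$ and $a_\sigma/\lambda',c_\sigma\in P$, there are linear maps

$$\begin{aligned}
Q&:\mathbb R^p\to\mathbb R^S, & \|Q\|_1&\le1, & AQe_i&=b_i,\\
R&:\mathbb R^S\to\mathbb R^p, & \|R\|_1&\le2, & AQRe_\sigma&=a_\sigma/\lambda'+c_\sigma,\\
V&:\mathbb R^{n'}\to\mathbb R^S, & \|V\|_1&\le1, & AVe_i&=g_{p+\#S+i}.
\end{aligned}$$

Identify $\mathbb R^p\times\mathbb R^{n'}$ with the coordinates outside $S$. On these coordinates define $Ee_i:=\eta(e_i-v_i)$, where $\eta:=\theta^2/(1600m)$. By (15), $\|E\|_1\le1$ and $\|AEe_i\|\le\theta^2\rho_*/400$.

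For $(z,w,x)\in\mathbb R^p\times\mathbb R^S\times\mathbb R^{n'}$ we set

$$M(z,w,x):=Q(z+Rw)-w/\lambda'+Vx+E(z+Rw,x).$$

Then $\|M\|_1\le5$. Apart from the contribution of $E$, the columns of $AM$ are the vectors $b_i$, $c_\sigma$ and $g_{p+\#S+i}$. The contribution of $E$ to any column has norm at most $\theta^2\rho_*/200$. Thus the columns of $AM$ differ from multiples of the $n$ different vectors $g_i$ by relative errors of at most $3\theta$. By (7), their coherence is at most $13\theta$.

Finally, let $u=M(z,w,x)$ and $\zeta:=z+Rw$. We recover the arguments successively from

$$(\zeta,x)=\eta^{-1}u_{|S^c},\qquad w=\lambda'\big(Q\zeta+Vx+E(\zeta,x)-u\big),\qquad z=\zeta-Rw.$$

Hence $M$ is invertible, and $\|M^{-1}\|_1\le C\lambda'/\eta\le\tau^C\log\log n$. □

## 5 Lower bounds

In this section we show that neither the factor $\log\log n$ nor the exponential rate in $(A_3)$ can be improved. Both facts follow from one lemma.

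We use Alon's theorem [2] in the following form. If $N$ vectors in $\mathbb R^q$ have coherence at most $\varepsilon$, where $1/(2\sqrt N)\le\varepsilon<1/4$, then $\log N\le Cq\,\varepsilon^2\log(1/\varepsilon)$.

**Lemma 5.1.** *For every $\theta\in(0,1)$ there are $a_0(\theta)$ and $c(\theta)>0$ with the following property. Let*

$$Au=\sum_j\varepsilon_j\langle f_j,u\rangle y_j,$$

*where the $y_j$ are orthonormal, $\|f_j\|_\infty\le1$, and $0<\varepsilon_{j+1}\le\varepsilon_j/2$. Let $a_0(\theta)\le a<b$ be integers, and suppose that every vector in $\{\pm1\}^{b-a}$ occurs as $(f_j(i))_{a<j\le b}$ for some coordinate $i$. Then*

$$\kappa(A,\theta)\ge c(\theta)\log(b/a).$$

*For $\theta\le1/10$ one can take $c(\theta)=c\,\theta^{-1}(\log(1/\theta))^{-1/2}$ with an absolute constant $c>0$.*

*Proof.* Let $M$ be as in (4), with $\|M\|_1=1$ and columns $m_i$. Let $t(i)$ be the least $j\in(a,b]$ with $|\langle f_j,m_i\rangle|\ge1/j$, and put $t(i):=\infty$ if there is none.

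If $t(i)=t\le b$, then $\|Am_i\|\ge\varepsilon_t/t$. The distance of $Am_i$ from the span of the $y_j$ with $j\le2t$ is at most $2^{-t}\varepsilon_t$. By (7), if $a_0$ is large, the projections of these columns onto this span have coherence at most $\min\{2\theta,(1+\theta)/2\}$. Comparison of volumes therefore gives

$$\#\{i:t(i)=t\}\le e^{ht},\qquad a<t\le b, \tag{16}$$

with some $h=h(\theta)>0$. For $\theta\le1/10$ and large $a_0$, Alon's theorem allows us to take $h=C\theta^2\log(1/\theta)$.

Let $\xi_j$ be independent random signs, and set $x:=\sum_{a<j\le b}\xi_jf_j/j$. Since every sign pattern occurs,

$$\|x\|_\infty=\sum_{a<j\le b}\frac1j\ge\frac12\log(b/a).$$

In $\langle x,m_i\rangle$, the terms with $j<t(i)$ contribute at most $\sum_{j>a}j^{-2}\le1/a$. If $t(i)=t\le b$, the squared coefficients of the remaining signs sum to at most $2/t$. By Hoeffding's inequality, their contribution exceeds $4\sqrt h$ in modulus with probability at most $2e^{-4ht}$.

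By (16), these probabilities sum to at most $2\sum_{t>a}e^{-3ht}$, which is less than $1$ for large $a_0$. So for some choice of signs, $\|M^*x\|_\infty\le4\sqrt h+1/a\le5\sqrt h$. Since $\|x\|_\infty\le\|M^{-1}\|_1\|M^*x\|_\infty$, the claim follows with $c(\theta)=1/(10\sqrt h)$. □

**Theorem 5.2.** *For every $\theta\in(0,1)$ and all $n\ge n_0(\theta)$, there is an injective matrix with $n$ columns such that*

$$\kappa(A,\theta)\ge\tfrac12c(\theta)\log\log n.$$

*Proof.* Let $b:=\lfloor\log_2n\rfloor$. Choose $f_1,\dots,f_b\in\{\pm1\}^n$ so that all $2^b$ sign patterns occur. Put $f_{b+i}:=e_i$ for $i\le n$, which makes $A$ injective, and $\varepsilon_j:=2^{-j}$. Now apply Lemma 5.1 with $a=\lceil a_0(\theta)\rceil$. □

By the proof of Lemma 3.1(ii), this lower bound applies to (2) for every $k\ge2$ and $\delta<1$. The value of $c(\theta)$ shows that a power of $1/\theta$ is necessary in Theorem 4.1. We have not determined the optimal exponent.

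**Theorem 5.3.** *Let $\gamma>0$, and let $\omega:\mathbb N\to(0,\infty)$ tend to infinity. There is an injective compact operator $A:\ell_2\to\ell_2$ with*

$$\|A-AP_n\|\le n^{-\gamma},\qquad s_d(A)\gtrsim e^{-d\,\omega(d)},$$

*such that $\kappa(A,\theta)=\infty$ for all $\theta<1$. In particular, for $\alpha_i\equiv1$, no admissible preconditioner satisfies (2) with $k=2$ and $\delta<1$.*

*Proof.* On each block $\{2^q,\dots,2^{q+1}-1\}$, $q\ge0$, take the Walsh basis with entries $\pm1$. It contains $q$ Rademacher functions, which together exhibit all sign patterns. List these functions block by block. They form an orthogonal basis of $\ell_2$.

Choose positive integers $a_l$ and $b_l:=(l+1)a_l$, $l\ge1$, such that

$$a_{l+1}>2^{b_l+1},\qquad\omega(d)\ge(\gamma+2)(l+2)\quad\text{for }d>a_l.$$

For each $l$, move $b_l-a_l$ Rademacher functions of the block $q=b_l$ forward to the positions $a_l+1,\dots,b_l$. Call the resulting list $(f_j)$. Let $N_j$ be the largest index in the supports of $f_1,\dots,f_j$. For $a_l<j\le a_{l+1}$ we have

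$$N_j\le\max\{2j,2^{b_l+1}\}\le2^{(l+2)j}.$$

Define $A$ as in Lemma 5.1, with $y_j:=e_j$ and $\varepsilon_j:=2^{-j}N_j^{-\gamma-1/2}$. This operator is injective, and its singular values are the numbers $\varepsilon_j\|f_j\|_2\ge\varepsilon_j$ in decreasing order. Hence $s_d(A)\ge\varepsilon_d\ge e^{-d\omega(d)}$ for $d>a_1$. Moreover,

$$\|A-AP_n\|\le\sum_{j:\,N_j>n}\varepsilon_j\sqrt{N_j}\le n^{-\gamma}.$$

For all large $l$, Lemma 5.1 gives $\kappa(A,\theta)\ge c(\theta)\log(l+1)$. Thus $\kappa(A,\theta)=\infty$, and the last assertion follows from Lemma 3.1(ii). □

## References

[1] G.S. Alberti, A. Felisi, M. Santacesaria, and S.I. Trapasso, *Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform*, J. Eur. Math. Soc. (2025), doi:10.4171/jems/1617.

[2] N. Alon, *Perturbed identity matrices have high rank: proof and applications*, Combin. Probab. Comput. **18** (2009), no. 1–2, 3–15.

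[3] K. Ball, *An elementary introduction to modern convex geometry*, Flavors of Geometry, Math. Sci. Res. Inst. Publ., vol. 31, Cambridge Univ. Press, 1997, pp. 1–58.

[4] A. Barvinok, *Thrifty approximations of convex bodies by polytopes*, Int. Math. Res. Not. (2014), no. 16, 4341–4356.

[5] A. Bastounis and A.C. Hansen, *On the absence of the RIP in real-world applications of compressed sensing and the RIP in levels*, arXiv:1411.4449.

[6] K. Bredies and D.A. Lorenz, *Linear convergence of iterative soft-thresholding*, J. Fourier Anal. Appl. **14** (2008), 813–837.

[7] S. Dahlke, M. Fornasier, U. Friedrich, and T. Raasch, *Multilevel preconditioning for sparse optimization of functionals with nonconvex fidelity terms*, Preprint 155, DFG-SPP 1324, December 2013.

[8] S. Dahlke, M. Fornasier, and T. Raasch, *Multilevel preconditioning and adaptive sparse solution of inverse problems*, Math. Comput. **81** (2012), no. 277, 419–446.

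[9] J. Jia and K. Rohe, *Preconditioning the Lasso for sign consistency*, Electron. J. Stat. **9** (2015), no. 1, 1150–1172.

[10] J.A. Kelner, F. Koehler, R. Meka, and D. Rohatgi, *On the power of preconditioning in sparse linear regression*, Proc. 62nd IEEE Symposium on Foundations of Computer Science, 2021, pp. 550–561.

[11] J.A. Kelner, F. Koehler, R. Meka, and D. Rohatgi, *Feature adaptation for sparse linear regression*, arXiv:2305.16892.

[12] T. Milo, *Perturbed triangular matrices have high rank: proof and applications*, arXiv:2612.14876.

[13] M. Neykov, *On the minimax rate of the Gaussian sequence model under bounded convex constraints*, IEEE Trans. Inform. Theory **69** (2023).

[14] M. Nouraie and S. Muller, *Decorrelation before variable selection: left and right transforms and their trade-off*, arXiv:2611.20420.

[15] H. Rådström, *An embedding theorem for spaces of convex sets*, Proc. Amer. Math. Soc. **3** (1952), 165–169.

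[16] M. Talagrand, *Upper and lower bounds for stochastic processes*, Springer, Heidelberg, 2014.
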